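# Adversarial Estimation Faster than the Adversary Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates for general adversarial estimators are never faster than the rate at which the adversary can be learned. We remove this barrier. Under the variance and entropy conditions of Metzger (2022), we show that the adversary's statistical error can be replaced by a geometric mean of the two players' errors, plus a deterministic bias. For smooth concave losses we construct an estimator without this bias, allowing any covariate distribution and non-convex adversary classes. Its rate depends on the entropy of the adversary and on the number of linear spaces needed to approximate it. The rate is minimax optimal up to logarithms when the adversary's entropy exponent is at most two. It improves on Metzger's neural network rate by a power of $n$, both for low-dimensional supports and for hierarchical interaction models.

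## 1 Introduction

An adversarial estimation problem asks for

$$\theta_*\in\arg\min_{\theta\in\Theta}Q(\theta),\qquad Q(\theta)=\max_{\lambda\in\Lambda}\mathbb E\,l(\theta,\lambda,Y),\tag{1.1}$$

given $n$ independent copies of $Y$. Metzger (2022) calls the solution of the sample problem over sieves $\Theta_n,\Lambda_n$ an *A-estimator*. His main rate result, Theorem 3.1, extends Shen and Wong (1994) and bounds $Q(\hat\theta_n)-Q(\theta_*)$ through the joint entropy of the two sieves. For neural networks, his Theorem 3.2 turns this bound into

$$n^{-2/(2+\max\{\bar r,\,r\})},\tag{1.2}$$

up to an arbitrarily small loss in the exponent. Here $\bar r$ and $r$ are the ratios of intrinsic dimension to smoothness for $\theta_*$ and for the adversary's best responses.

When $r>\bar r$, the rate (1.2) is set by a nuisance parameter. Other general results share this feature. The bounds of Dikkala et al. (2020), Bennett et al. (2022) and Tan and Syrgkanis (2026) for conditional moments contain the squared critical radius of the adversary. Orthogonal learning (Foster and Syrgkanis, 2023; van der Laan, 2026) gets below the squared nuisance error by assuming strong convexity in $\theta$, which fails in ill-posed and partially identified problems. Gu (2026) shows that the squared error of a black-box class is unavoidable in the partially linear model. The work closest to ours is that of Bibaut, Kallus and Lal (2024) and van der Laan, Kallus and Bibaut (2025). They remove the bias of a quadratic criterion with a discrete instrument by multiplying moments from different folds.

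We make three contributions.

1. **A sharper general theorem.** Theorem 1 keeps Metzger's conditions and covers his estimator. It replaces his rate by the minimum of that rate and a geometric mean of the two players' rates plus a bias term. Section 4.2 shows that this can gain a power of $n$ without any correction of the estimator.

2. **A faster semiparametric rate.** Suppose the best responses can be approximated within $\varepsilon$ by about $\exp(\varepsilon^{-r'})$ linear spaces of dimension $\varepsilon^{-r}$. An entropy bound alone gives $r'=r$. For smooth concave losses and $r\le2$, Theorem 2, our main result, replaces (1.2) by
$$n^{-2/(2+\max\{\bar r,\,(r+r')/2\})}\tag{1.3}$$
up to logarithms. It also gives a rate for $r>2$. Both function classes treated by Metzger have $r'<r$, the hierarchical one as soon as its smoothness exceeds one.

3. **A matching lower bound.** Theorem 3 shows that no estimator beats (1.3) under these conditions. In particular, entropy alone does not determine the optimal rate.

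Several ingredients are borrowed. The concentration of the empirical excess risk of a single M-estimator is due to Boucheron and Massart (2011). The jackknife in Theorem 1 follows Schucany, Gray and Owen (1971) and Dhaene and Jochmans (2015). Correcting a pilot by an unbiased quadratic term goes back to Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008), and Liu et al. (2017) do so with an estimated Gram matrix. Approximation by collections of linear spaces was introduced by Temlyakov (1998). Our pilot uses comparison sets in the manner of Yatracos (1985), and our lower bound uses Ingster's mixture method (Ingster and Suslina, 2003).

Section 2 gives examples, Section 3 states the theory, Section 4 applies it, and Section 5 concludes. Definitions, lemmas and proofs are in the appendices.

## 2 Examples

In each example the loss has the form $l(\theta,\lambda,Y)=\ell(\theta,\lambda(x),Y)$, where $x$ is part of $Y$ and $\ell$ is concave in its scalar second argument.

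### 2.1 Conditional Moments and Off-Policy Learning

For the restriction $\mathbb E[m(\theta,Y)\mid x]=0$, Dikkala et al. (2020) use $\ell(\theta,a,Y)=a\,m(\theta,Y)-a^2/4$. Then $Q(\theta)$ is the mean square of the conditional moment. Up to scaling, a Bellman residual $m$ gives the reinforcement learning objective in Metzger's Section 2.3. The adversary is the more complex player when, for instance, there are more instruments than regressors.

### 2.2 Generalized Empirical Likelihood

Conditional GEL uses $\ell(\theta,a,Y)=-f_*(a\,m(\theta,Y))$, where $f_*$ is convex, $f_*(0)=0$ and $f_*'(0)=f_*''(0)=1$. The adversary's problem need not be quadratic, and its curvature is unknown.

### 2.3 Minimum $f$-Divergence

Let the model have density $p_\theta$ with respect to a known distribution $\mu$. Toss a fair coin $\zeta\in\{0,1\}$, and draw $x$ from $\mu$ if $\zeta=1$ and from the data otherwise. The loss $\ell=2\zeta p_\theta(x)a-2(1-\zeta)f_*(a)$ yields the dual form of the $f$-divergence.

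## 3 General Theory

**Roadmap.** Section 3.1 treats arbitrary losses and sieves and isolates a bias term. Section 3.2 constructs a corrected estimator, Section 3.3 gives its rate, and Section 3.4 gives the lower bound.

**Notation.** Let $\lambda_*^\theta$ be the best response to $\theta$, and put $l(\theta,Y)=l(\theta,\lambda_*^\theta,Y)$. The two players' excess losses are

$$\mathcal E(\theta)=Q(\theta)-Q(\theta_*),\qquad D(\theta,\lambda)=Q(\theta)-\mathbb E\,l(\theta,\lambda,Y).$$

The approximation errors are $\bar\epsilon_n=\inf_{\Theta_n}\mathcal E$ and $\epsilon_n=\sup_{\theta\in\Theta_n}\inf_{\lambda\in\Lambda_n}D(\theta,\lambda)$.

We write $\mathbb E_I$ for the average over a block $I$ of observations, $\mathbb V$ for the variance, $\mathcal N$ for covering numbers and $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le Cb(\log n)^C$. Constants depend only on those in the assumptions. As usual, suprema are taken to be countable and estimators measurable. We discard a bounded number of observations when equal blocks are needed.

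### 3.1 Convergence Rate of A-Estimators

Let $V_I(\theta)=\sup_{\lambda\in\Lambda_n}\mathbb E_I\,l(\theta,\lambda,Y)$ and fix an integer $J\ge1$. For each $j\le J$, let $\mathcal I_j$ be a partition of the sample into $j$ equal blocks. Define

$$\widehat Q_J(\theta)=\sum_{j=1}^J\frac{c_j}{j}\sum_{I\in\mathcal I_j}V_I(\theta),\qquad c_j=(-1)^{j-1}\binom Jj .$$

The weights satisfy $\sum_jc_j=1$ and $\sum_jc_jj^i=0$ for $1\le i<J$. An *A-estimator of order $J$* is any $\hat\theta_n\in\Theta_n$ that minimizes $\widehat Q_J$ up to an error $\eta_n$. Metzger's Nash and minimax estimators have order one, with $\eta_n$ collecting their optimization errors.

**Theorem 1 (Convergence Rate of A-Estimators).** *Let $l$ be bounded and assume:*

- *C1: For some $\gamma\in(0,1]$ and all $\theta,\lambda$,*
$$\mathbb V[l(\theta,Y)-l(\theta_*,Y)]\lesssim\mathcal E(\theta)^\gamma,\qquad \mathbb V[l(\theta,Y)-l(\theta,\lambda,Y)]\lesssim D(\theta,\lambda)^\gamma .$$
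- *C2: For some $\kappa\ge0$ and $s=s_n\in[0,1)$, the class $\{l(\theta,\lambda,\cdot):\theta\in\Theta_n,\lambda\in\Lambda_n\}$ has sup-norm entropy $\lesssim n^s\varepsilon^{-\kappa}$ for $\varepsilon\le1$. For $\kappa=0$, read $\varepsilon^{-\kappa}$ as $\log(e/\varepsilon)$.*

*Define*

$$\delta_n=\begin{cases}(n^{s-1}\log n)^{1/(2-\gamma)},&\kappa=0,\\ n^{-(1-s)/(2-\gamma+\gamma\kappa/2)},&0<\kappa<2,\\ n^{-(1-s)/2}\log n,&\kappa=2,\\ n^{-(1-s)/\kappa},&\kappa>2.\end{cases}$$

*Let $d_n(\theta,\theta')=\sup_{\lambda\in\Lambda_n}\|l(\theta,\lambda,\cdot)-l(\theta',\lambda,\cdot)\|_\infty$, and let $\bar\delta_n$ satisfy*

$$\log\mathcal N(\bar\delta_n,\Theta_n,d_n)+\log n\le n\bar\delta_n^{2-\gamma}.$$

*Finally, put $b(\theta)=\mathbb E\widehat Q_J(\theta)-Q(\theta)$ and*

$$B_n=\sup_{\theta,\theta'\in\Theta_n}\big[b(\theta')-b(\theta)-\tfrac12\mathcal E(\theta)-\tfrac12\mathcal E(\theta')\big]_+ .$$

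*Then every A-estimator of order $J$ satisfies*

$$\mathcal E(\hat\theta_n)=O_{\mathbb P}\Big(\min\big\{\delta_n,\ \bar\delta_n+\bar\delta_n^{1-\gamma/2}\delta_n^{\gamma/2}+B_n\big\}+\epsilon_n+\bar\epsilon_n+\eta_n\Big).$$

**Remark 1 (Discussion of Assumptions).** C1 and C2 are Metzger's conditions. We state boundedness explicitly, since the exponential inequality in his proof also needs it. For bounded losses, C1 with $\gamma>1$ implies C1 with $\gamma=1$, and his rate is the same in both cases.

His conclusion is the first term of the minimum, except that he has no logarithm when $\kappa=0$ and $\gamma<1$. That logarithm is needed. Take no adversary, loss $0$ at $\theta_*$, and $\lceil\delta^{-\gamma/2}\rceil$ competitors with losses $\delta+\delta^{\gamma/2}Y_k$, where the $Y_k$ are independent random signs. Then C1 and C2 hold with $s=\kappa=0$. If $n\delta^{2-\gamma}=c\log n$ with $c$ small, each competitor beats $\theta_*$ with probability $n^{-c/2+o(1)}$, so some competitor does with probability tending to one.

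**Remark 2.** The second term of the minimum is new. For a network with $W$ weights, $\bar\delta_n\asymp(W\log n/n)^{1/(2-\gamma)}$, which is the rate without an adversary. For $\gamma=1$, the random part of the adversary's overfitting therefore costs only $(\bar\delta_n\delta_n)^{1/2}$. Its expected part matters only through its variation in $\theta$.

### 3.2 Correcting the Adversary

Let $l(\theta,\lambda,Y)=\ell(\theta,\lambda(x),Y)$, where $\Lambda$ consists of all measurable functions with values in $[-A,A]$. Let $\Theta$ be a bounded subset of a normed space. Primes on $\ell$ denote derivatives in its second argument. We assume:

- **S1:** $\ell$ is concave in its second argument, and $\mathbb E[\ell''(\theta,a,Y)\mid x]\le-c<0$. The functions $\ell,\ell',\ell'',\ell'''$ are bounded, and $\ell,\ell',\ell''$ are uniformly Lipschitz in $\theta$.
- **S2:** For every $\theta$, the best response lies in a known class $\Lambda_*\subset\Lambda$ and satisfies $\mathbb E[\ell'(\theta,\lambda_*^\theta(x),Y)\mid x]=0$.
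- **S3:** $\mathbb V[l(\theta,Y)-l(\theta_*,Y)]\lesssim\mathcal E(\theta)\lesssim\|\theta-\theta_*\|^2$.
- **S4:** $\log\mathcal N(\varepsilon,\Theta)\lesssim\varepsilon^{-\bar r}\log(2/\varepsilon)$ for $\varepsilon\le1$, and $\Lambda_*$ has exponents $(r,r')$ in the sense of Definition A.1.

Fix a resolution $\rho\in(0,1)$. Put $L=\lceil\log_2(1/\rho)\rceil$ and $\nu=\rho^{\max\{2,r\}}(\log n)^3$, and let $\Theta_n$ be a minimal $\rho$-net of $\Theta$. Split the sample into four equal folds with averages $\mathbb E_0,\dots,\mathbb E_3$, and write $\bar{\mathbb E}=(\mathbb E_1+\mathbb E_2)/2$.

*Pilot.* For $0\le j\le L$, let $\mathcal S_j$ consist of the sets $\{x:f(x)-\tilde f(x)>4\cdot2^{-j}\}$, where $f,\tilde f$ range over a minimal $2^{-j}$-net of $\Lambda_*$ in the sup norm. Put $t_j=\log(n^2|\Theta_n||\mathcal S_j|)$. For each $\theta\in\Theta_n$, let $\hat\lambda^\theta\in\Lambda_*$ minimize

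$$T_\theta(\lambda)=\max_{j\le L}\ \max_{S\in\mathcal S_j}\frac{|\mathbb E_0[\ell'(\theta,\lambda(x),Y)1_S(x)]|}{\{(\mathbb E_01_S+t_j/n)\,t_j/n\}^{1/2}}$$

up to an error of one.

*Correction.* Lemma B.5 constructs from $\Lambda_*$ a finite family of feature maps $\phi_\omega$, $\omega\in\Omega$. Evaluate $\ell,\ell',\ell''$ at $(\theta,\hat\lambda^\theta(x),Y)$ and set

$$\widehat Q(\theta,\omega)=\bar{\mathbb E}\,\ell+\tfrac12\,\mathbb E_1[\ell'\phi_\omega]^\top\big(\nu I-\mathbb E_3[\ell''\phi_\omega\phi_\omega^\top]\big)^{-1}\mathbb E_2[\ell'\phi_\omega].\tag{3.1}$$

The *corrected A-estimator* is

$$\hat\theta_n\in\arg\min_{\theta\in\Theta_n}\max_{\omega\in\Omega}\widehat Q(\theta,\omega).$$

The second term in (3.1) estimates what the adversary would gain from one Newton step along $\phi_\omega$. Its two gradients come from different folds, so the adversary is not rewarded for fitting noise within a linear space. It can still overfit through the choice of $\omega$.

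### 3.3 Semiparametric Rates

**Theorem 2 (Rate of the Corrected A-Estimator).** *Assume S1–S4. Let*

$$r_*=\max\Big\{\bar r,\ \frac{r+r'}2,\ r-2+\max\{1,\bar r,r'\}\Big\},\qquad\rho=n^{-1/(2+r_*)}.$$

*With probability tending to one,*

$$\max_{\theta\in\Theta_n}\Big|\max_{\omega\in\Omega}\widehat Q(\theta,\omega)-\bar{\mathbb E}\,l(\theta,Y)\Big|\lessapprox\rho^2\tag{3.2}$$

*and*

$$\mathcal E(\hat\theta_n)\lessapprox n^{-2/(2+r_*)}.$$

*If $r\le2$, then $r_*=\max\{\bar r,(r+r')/2\}$. For any $r$, we have $r_*<r$ whenever $\max\{\bar r,r'\}<\min\{r,2\}$.*

**Remark 3 (Discussion of Assumptions).** The main addition to Metzger's conditions is S1. It holds in Section 2.1 if $m$ is bounded and Lipschitz in $\theta$. In Section 2.2 we also need $\mathbb E[m^2\mid x]$ bounded below. In Section 2.3 we need $p_\theta$ bounded and Lipschitz in $\theta$, and a data density bounded below. In the last two cases $f_*$ must be smooth with $f_*''>0$ on the relevant range.

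S3 is implied by his condition A2. It is automatic for correctly specified versions of the examples, where $\ell(\theta,0,Y)=0$ and $\lambda_*^{\theta_*}=0$. Indeed, S1 and S2 then give $\mathcal E(\theta)\asymp\mathbb E\lambda_*^\theta(x)^2$ and $|l(\theta,Y)|\lesssim|\lambda_*^\theta(x)|\lesssim\|\theta-\theta_*\|$.

The theorem does not require correct specification or point identification, and it places no restriction on the distribution of $x$.

**Remark 4.** By (3.2), the corrected criterion is uniformly close to that of an oracle who knows every best response. This accuracy can be polynomially better than $n^{-2/(2+r)}$, the squared error at which a best response can be learned.

### 3.4 A Lower Bound

**Theorem 3 (Optimality).** *Let $\bar r\ge0$, $r>0$ and $0\le r'\le r$. There are $\ell,\Theta,\Lambda_*$ and a family $\mathcal P$ of distributions, satisfying S1–S4 with common constants, such that for some $c>0$,*

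$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\mathcal E(\hat\theta_n)\ge c\,n^{-2/(2+\max\{\bar r,(r+r')/2\})}\Big)>0 .$$

*The infimum is over all estimators.*

Thus Theorem 2 is optimal up to logarithms for all $r\le2$. The case $r'=r$ shows that (1.2) cannot be improved from entropy bounds alone, even for quadratic losses. For the same reason, $B_n$ cannot be dropped from Theorem 1.

## 4 Application to Examples

### 4.1 Low-Dimensional and Hierarchical Adversaries

Metzger's condition A0 allows two kinds of best responses, both with $r=d^*/p$.

**Proposition 1.**

- *(a) A Hölder ball of smoothness $p$, restricted to a set $\mathcal X\subset[0,1]^d$ with $\mathcal N(\varepsilon,\mathcal X)\lesssim\varepsilon^{-d^*}$, has exponents $(d^*/p,\ 0)$.*
- *(b) The hierarchical interaction models of order $d^*$ and smoothness $p>1$ (Definition A.2) have exponents $(d^*/p,\ d^*/(2p-1))$.*

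*Hence, for $d^*\le2p$, Theorem 2 holds with*

$$r_*=\max\Big\{\bar r,\frac{d^*}{2p}\Big\}\ \text{ in case (a)},\qquad r_*=\max\Big\{\bar r,\frac{d^*}{2p}+\frac{d^*}{4p-2}\Big\}\ \text{ in case (b)}.$$

In (a), any $d^*$ above the Minkowski dimension of $\mathcal X$ qualifies. Part (b) holds because a coarse approximation of the component functions already fixes a linear space that contains a fine approximation of their composition.

For instance, let $d^*=4$, $p=2$ and $\bar r\le1$ in any example of Section 2. The rate (1.2) is $n^{-1/2}$. Theorem 2 gives $n^{-2/3}$ in case (a) and $n^{-6/11}$ in case (b).

### 4.2 The Jackknife and Generalized Empirical Likelihood

For regular designs, Theorem 1 gives a polynomial gain with no pilot and no upper limit on $\bar r$ or $r$.

**Proposition 2.** *Assume S1–S3, and let the derivatives of $\ell$ in $a$ of every order be bounded. Let $x$ have a density on $[0,1]^d$ bounded away from zero and infinity. Let $\Lambda_*$ be a Hölder ball of smoothness $p$ with values in $[-A/2,A/2]$, and let $r=d/p\ge\bar r$.*

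*Let $\Theta_n\subset\Theta$ approximate $\theta_*$ within $C\rho$ and have entropy $\lesssim\rho^{-\bar r}\log(n/\varepsilon)$. Let $\Lambda_n\subset\Lambda$ consist of the piecewise polynomials of degree at most $p$ on $K\asymp\rho^{-r}$ congruent cubes. Put*

$$r_J=\max\{(r+\bar r)/2,\ r-2+2/J\}.$$

- *(i) With $\rho=n^{-1/(2+r_J)}$, the A-estimator of order $J$ satisfies $\mathcal E(\hat\theta_n)=O_{\mathbb P}(\rho^2(\log n)^C+\eta_n)$.*
- *(ii) For the GEL loss with bounded $m$ and $\mathbb E[m(\theta_*,Y)\mid x]=0$, the ordinary A-estimator ($J=1$) satisfies this bound with $\rho=n^{-1/(2+r_2)}$.*

Metzger's ReLU networks meet the requirements on $\Theta_n$. We have $r_1=r$, which is his rate, while $r_J<r$ whenever $J\ge2$ and $\bar r<r$. Part (ii) is a nonparametric counterpart of the robustness of GEL to many moments (Newey and Windmeijer, 2009).

## 5 Conclusion

An adversary slows estimation mainly through the expected amount by which it overfits. For smooth losses, this amount can be removed within linear spaces, which leads to the optimal rate (1.3).

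Three questions remain. Our upper and lower bounds can differ when $r>2$. Theorem 3 concerns the worst class with given exponents, so hierarchical models might admit a still faster rate. Finally, the corrected estimator uses nets of known classes, and we make no claim that it can be computed efficiently.

## Appendix A: Definitions

**Definition A.1 (Exponents of a Class).** Let $r>0$ and $0\le r'\le r$. A uniformly bounded class $\Lambda_*$ has *exponents* $(r,r')$ if for each $\varepsilon\in(0,1]$ there is a collection $\mathcal L(\varepsilon)$ of linear spaces of bounded measurable functions such that:

- each space has dimension $\lesssim\varepsilon^{-r}$;
- $\log|\mathcal L(\varepsilon)|\lesssim\varepsilon^{-r'}\log(2/\varepsilon)$;
- each $\lambda\in\Lambda_*$ is within $\varepsilon$ of one of the spaces in the sup norm.

Covering a ball in each space shows that such a class has entropy $\lesssim\varepsilon^{-r}\log(2/\varepsilon)$. Conversely, every class with this entropy has exponents $(r,r)$, as one sees by taking the lines through the points of a net.

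**Definition A.2 (Hierarchical Interaction Models).** A function on $[0,1]^d$ belongs to this class if it is the last of at most $C$ nodes $z_1(x),z_2(x),\dots$. Each node is one of the following:

- a linear form $a^\top x$ with $|a|\le C$;
- a sum of distinct earlier nodes;
- $g_j(z_{\mathrm{pa}(j)})$, where $\mathrm{pa}(j)$ lists $d^*$ earlier nodes and $g_j$ has Hölder norm of order $p$ at most $C$ on $\mathbb R^{d^*}$.

This covers Metzger's Definition 6 with bounded coefficients and a bounded number of summands.

## Appendix B: Supporting Lemmas

**Lemma B.1 (Talagrand, 1996, Theorem 1.4).** *Let $\mathcal G$ be a class of functions bounded by $b$, not necessarily centered. Let $|I|=N$, $Z=\sup_{\mathcal G}\mathbb E_Ig$ and $v=\mathbb E\sup_{\mathcal G}\mathbb E_Ig^2$. With probability at least $1-Ce^{-t}$,*

$$|Z-\mathbb EZ|\lesssim\sqrt{vt/N}+bt/N .$$

By symmetrization and contraction,

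$$v\lesssim\sup_{\mathcal G}\mathbb Eg^2+b\,\mathbb E\sup_{\mathcal G}|(\mathbb E_I-\mathbb E)g|+b\sup_{\mathcal G}|\mathbb Eg| .$$

**Lemma B.2 (Tropp, 2012, Theorem 1.1).** *Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|_{\rm op}\le b$ and $\sum_i\mathbb EX_i=I$. With probability at least $1-2ke^{-c/b}$, all eigenvalues of $\sum_iX_i$ lie in $[1/2,3/2]$.*

The next lemma is a standard localization argument (see Koltchinskii, 2006).

**Lemma B.3 (Local Deviations).** *In the setting of Theorem 1, let $\mathcal G$ consist of the differences of two members of the class in C2, and let $|I|\asymp n$.*

- *(a) For $u\ge\delta_n$, $\ \mathbb E\sup\{|(\mathbb E_I-\mathbb E)g|:g\in\mathcal G,\ \mathbb Vg\le u^\gamma\}\lesssim\sqrt{\delta_nu}$.*
- *(b) For $a>0$ and $t\ge1$, with probability at least $1-Ce^{-t}$, every $g\in\mathcal G$ satisfies*
$$|(\mathbb E_I-\mathbb E)g|\le a(\mathbb Vg)^{1/\gamma}+C_a\big(\delta_n+(t/n)^{1/(2-\gamma)}\big).$$

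*Proof.* By boundedness we may assume $\delta_n\le1$, $u\lesssim1$ and $t\le n$.

(a) Put $\sigma=u^{\gamma/2}$, $n'=n^{1-s}$ and $H(\varepsilon)=\varepsilon^{-\kappa}$, with $H(\varepsilon)=1+\log_+(1/\varepsilon)$ if $\kappa=0$. Cover the class by sup-norm balls of radius $\sigma$. Apply Bernstein's inequality to the centers and Dudley's entropy bound to the differences from the centers. For $0\le\alpha\le\sigma$, the expectation is at most a constant times

$$\sigma\sqrt{H(\sigma)/n'}+H(\sigma)/n'+\alpha+\int_\alpha^\sigma\sqrt{H(\varepsilon)/n'}\,d\varepsilon .$$

Take $\alpha=0$ if $\kappa<2$, and $\alpha=(n')^{-1/\kappa}$ otherwise. At $u=\delta_n$ the expression is $\lesssim\delta_n$, and it grows no faster than $\sqrt u$.

(b) Let $u_j=2^jM(\delta_n+(t/n)^{1/(2-\gamma)})$ for $j\ge0$, where $M\ge1$. Apply Lemma B.1 at level $2^jt$ to the functions $\pm(g-\mathbb Eg)$ with $\mathbb Vg\le u_j^\gamma$. By (a), their supremum is at most a constant times

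$$\sqrt{\delta_nu_j}+\sqrt{(u_j^\gamma+u_j)2^jt/n}+2^jt/n\ \lesssim\ u_j/\sqrt M .$$

Sum the failure probabilities over $j$, use the smallest admissible $j$ for each $g$, and take $M$ large. ∎

**Lemma B.4 (Linear and Bilinear Forms).** *Let $z$ be a random vector with $|z|\lesssim\nu^{-1/2}$ and $\mathbb Ezz^\top\preceq I$. Let $h_1,h_2$ be bounded, and put $\xi_i=(\mathbb E_i-\mathbb E)[h_iz]$ on independent folds of size $\asymp n$. For a fixed matrix $B$ and $1\le\tau\le n\nu$, with probability at least $1-Ce^{-\tau}$:*

- *(a) $|B\xi_1|\lesssim\big(\mathbb E[h_1^2|Bz|^2]/n\big)^{1/2}+\|B\|_{\rm op}(\tau/n)^{1/2}$.*
- *(b) $|\xi_2^\top B\xi_1|\lesssim(\|B\|_F\sqrt\tau+\|B\|_{\rm op}\tau)/n$, if $B$ is square.*

*Proof.* For (a), apply Lemma B.1 to the centered versions of $h_1v^\top Bz$, $|v|\le1$. The expected supremum is at most the first term. The variances are $\lesssim\|B\|_{\rm op}^2$, and the envelope $b\lesssim\|B\|_{\rm op}\nu^{-1/2}$ satisfies $b\tau/n\lesssim\|B\|_{\rm op}(\tau/n)^{1/2}$.

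For (b), condition on $\xi_1$ and apply (a) to the row vector $(B\xi_1)^\top$. This gives the bound $|B\xi_1|(\tau/n)^{1/2}$. Now apply (a) again, with $\mathbb E|Bz|^2\le\|B\|_F^2$. ∎

**Lemma B.5 (Bounded Features).** *Let $\Lambda_*$ have exponents $(r,r')$. There are maps $\phi_\omega$, $\omega\in\Omega$, of dimension $\lesssim\rho^{-r}$, with $|\phi_\omega(x)|\le1$ and $\log|\Omega|\lesssim L^2\rho^{-r'}$, with the following property. For all $\lambda,\tilde\lambda\in\Lambda_*$, there are $\omega$ and $\beta$ such that*

$$\|\lambda-\tilde\lambda-\beta^\top\phi_\omega\|_\infty\le2\rho,\qquad|\beta|^2\lesssim L^2\max\{1,\rho^{2-r}\}.$$

*Proof.* By John's (1948) theorem, a $k$-dimensional space of bounded functions carries a Euclidean norm with $\|f\|_\infty\le|f|\le\sqrt k\|f\|_\infty$. An orthonormal basis $\psi$ for this norm satisfies $|\psi(x)|\le1$ for all $x$, and $|\beta|^2\le k\|\beta^\top\psi\|_\infty^2$ for all $\beta$.

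Let $\omega$ select two spaces from $\mathcal L(2^{-j})$ for each $0\le j\le L$. Let $U_j$ be their sum, with $U_{-1}=\{0\}$. Choose a basis as above for each $U_j+U_{j-1}$, stack these bases, and divide by $\sqrt{L+1}$. This defines $\phi_\omega$.

For a suitable $\omega$ there are $f_j\in U_j$ within $2\cdot2^{-j}$ of $\lambda-\tilde\lambda$. Put $f_{-1}=0$ and write $f_L=\sum_j(f_j-f_{j-1})$. The $j$th summand has sup norm $\lesssim2^{-j}$ and lies in a space of dimension $\lesssim2^{jr}$. Hence $f_L=\beta^\top\phi_\omega$ with $|\beta|^2\lesssim L\sum_{j\le L}2^{j(r-2)}$. ∎

**Lemma B.6 (Expansion of a Maximum).** *Let $k\ge3$. Let $\mathcal B\subset\mathbb R^q$ be compact and convex, with diameter at most $C$, and let it contain the ball of radius $c$ about $0$. Suppose $\|F\|_{C^k}\le C$ and $F(h)\le F(0)-c|h|^2$ on $\mathcal B$. Then for all $\xi\in C^k(\mathcal B)$,*

$$\big|\max_{\mathcal B}(F+\xi)-F(0)-\xi(0)-\Pi(\xi)\big|\lesssim\|\xi\|_{C^k}^k .$$

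*Here $\Pi$ is a polynomial of degree less than $k$ in the derivatives of $\xi$ at $0$ of order less than $k$. Its coefficients are bounded and depend only on $F$. Its part of degree at most two is $\frac12\nabla\xi(0)^\top(-\nabla^2F(0))^{-1}\nabla\xi(0)$.*

*Proof.* Subtract $F(0)$ and $\xi(0)$. If $\|\xi\|_{C^k}$ exceeds a small constant, the bound holds for any such polynomial. So assume that it does not.

Let $T_F,T_\xi$ be the Taylor polynomials of degree $k-1$ at $0$, and let $\Phi$ be the maximum of $T_F+T_\xi$ over a small fixed ball. Both this maximum and that of $F+\xi$ are attained at points with $|h|\lesssim\|\xi\|_{C^k}$. They therefore differ by $O(\|\xi\|_{C^k}^k)$.

The polynomial $T_F$ lies in a compact set of polynomials with zero gradient and Hessian $\preceq-2cI$ at $0$. By the implicit function theorem, $\Phi$ is smooth in the coefficients of $T_\xi$ near zero, uniformly over this set. Take $\Pi$ to be its Taylor polynomial of degree $k-1$. The first-order condition for the maximum gives the stated quadratic part. ∎

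## Appendix C: Proofs

### C.1 Theorem 1

Put $e=\epsilon_n+\bar\epsilon_n+1/n$. Choose non-random $\theta_n\in\Theta_n$ and $\lambda_n^\theta\in\Lambda_n$ with $\mathcal E(\theta_n)\le e$ and $D(\theta,\lambda_n^\theta)\le e$. Define

$$f_\theta=l(\theta,\lambda_n^\theta,\cdot)-l(\theta_n,\lambda_n^{\theta_n},\cdot),\qquad g_{\theta,\lambda}=l(\theta,\lambda,\cdot)-l(\theta,\lambda_n^\theta,\cdot).$$

By these choices and C1,

$$\mathbb Ef_\theta\ge\mathcal E(\theta)-2e,\qquad(\mathbb Vf_\theta)^{1/\gamma}\lesssim\mathcal E(\theta)+e,$$
$$\mathbb Eg_{\theta,\lambda}\le e-D(\theta,\lambda),\qquad(\mathbb Vg_{\theta,\lambda})^{1/\gamma}\lesssim D(\theta,\lambda)+e .$$

Let $G_I(\theta)=\sup_{\lambda\in\Lambda_n}\mathbb E_Ig_{\theta,\lambda}\ge0$ and $G=\sum_j(c_j/j)\sum_{I\in\mathcal I_j}G_I$. Since $\sum_jc_j=1$,

$$\widehat Q_J(\theta)-\widehat Q_J(\theta_n)=\mathbb E_nf_\theta+G(\theta)-G(\theta_n),\qquad|\mathbb EG(\theta)-b(\theta)|\le e,\tag{C.1}$$

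where $\mathbb E_n$ is the full sample average.

*The first bound.* Let $u=C(\delta_n+e+(t/n)^{1/(2-\gamma)})$ with $C$ large. By Lemma B.3(b), with probability at least $1-Ce^{-t}$,

$$\mathbb E_nf_\theta\ge\tfrac12\mathcal E(\theta)-u,\qquad\mathbb E_Ig_{\theta,\lambda}\le u-\tfrac12D(\theta,\lambda)\tag{C.2}$$

for all $\theta$, $\lambda$ and blocks $I$. On this event $0\le G_I\le u$, so (C.1) gives $\mathcal E(\hat\theta_n)\lesssim u+\eta_n$. Take $t$ to be a large constant and note that $n^{-1/(2-\gamma)}\lesssim\delta_n$.

*The second bound.* We may assume $\bar\delta_n\le1$. Take $t=2n\bar\delta_n^{2-\gamma}$, so that $u\asymp\delta_n+e+\bar\delta_n$. Write $m_n=\bar\delta_n+\bar\delta_n^{1-\gamma/2}\delta_n^{\gamma/2}+e$.

Let $\tilde G_I(\theta)$ be the supremum defining $G_I(\theta)$, restricted to $D(\theta,\lambda)\le2u$. On the event (C.2) all other $\lambda$ give negative values, so $\tilde G_I=G_I$. By boundedness, $|\mathbb E\tilde G_I(\theta)-\mathbb EG_I(\theta)|\lesssim e^{-t}\le1/n$.

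For the restricted class, Lemma B.3(a) shows that $v\lesssim u^\gamma$ in Lemma B.1. Apply that lemma at $\theta_n$ and at each point of a minimal $\bar\delta_n$-net of $\Theta_n$. With probability $1-O(1/n)$, all these points satisfy

$$|G(\theta)-\mathbb EG(\theta)|\lesssim\sqrt{u^\gamma t/n}+t/n\lesssim m_n .$$

With the same probability, Bernstein's and Young's inequalities give $\mathbb E_nf_\theta\ge\frac34\mathcal E(\theta)-Cm_n$ on the net.

Let $\tilde\theta$ be the net point nearest to $\hat\theta_n$. Replacing $\hat\theta_n$ by $\tilde\theta$ changes $\widehat Q_J$ by $O(\bar\delta_n)$ and $Q$ by at most $\bar\delta_n+e$. Hence (C.1) yields

$$\tfrac34\mathcal E(\tilde\theta)\le\eta_n+Cm_n+b(\theta_n)-b(\tilde\theta)\le\eta_n+C'm_n+B_n+\tfrac12\mathcal E(\tilde\theta).$$

Rearranging completes the proof. ∎

### C.2 Theorem 2

Put $K=\rho^{-r}$, $W=\rho^{-\bar r}$, $M=\rho^{-r'}$ and $t=2\log(n|\Theta_n||\Omega|)$. Then $t\lesssim(W+M)(\log n)^2$. Since $n=\rho^{-2-r_*}$, the definition of $r_*$ gives

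$$\frac{n\nu}{t}\to\infty,\qquad\frac Kn\le\rho,\qquad\nu+\frac{t+W}n+\frac{\sqrt{KM}}n+\frac K{n^2\nu}\lessapprox\rho^2.\tag{C.3}$$

We abbreviate $\ell(\theta,\lambda(x),Y)$ to $\ell(\lambda)$, and drop the superscript $\theta$ when it is fixed.

**Step 1: the pilot.** Let $\Delta=\lambda_*-\hat\lambda$. We claim that with probability tending to one, for all $\theta\in\Theta_n$,

$$\mathbb E\Delta^2\lessapprox\rho^2+K/n,\qquad\mathbb E|\Delta|^3\lessapprox\rho^2.\tag{C.4}$$

Here and below, $\mathbb E$ treats estimated functions as fixed.

Let $a=2^{-j}$ and $S\in\mathcal S_j$, and put $\sigma_S=\{(\mathbb P(S)+t_j/n)t_j/n\}^{1/2}$. Let $h$ be $1$, $\ell'(\lambda_*)$ or $\ell'(\lambda_*\pm2a)$, with arguments clipped to $[-A,A]$. By Bernstein's inequality and a union bound, with probability tending to one,

$$|(\mathbb E_0-\mathbb E)[h1_S]|\lesssim\sigma_S\quad\text{for all }\theta,j,S,h.$$

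The case $h=1$ shows that the denominators in $T_\theta$ are of order $\sigma_S$. By S2, $T_\theta(\lambda_*)\lesssim1$. Therefore $|\mathbb E_0[\ell'(\hat\lambda)1_S]|\lesssim\sigma_S$ for all $S$.

Choose net points $f,\tilde f$ within $a$ of $\hat\lambda,\lambda_*$ respectively, and let $S=\{f-\tilde f>4a\}$. This set contains $\{\hat\lambda-\lambda_*>6a\}$, and $\hat\lambda>\lambda_*+2a$ on it. By concavity, the curvature bound in S1, and S2,

$$-C\sigma_S\le\mathbb E_0[\ell'(\hat\lambda)1_S]\le\mathbb E_0[\ell'(\lambda_*+2a)1_S]\le-2ca\,\mathbb P(S)+C\sigma_S .$$

Thus $\mathbb P(S)\lesssim t_j/(na^2)$. The other sign is symmetric, so $\mathbb P(|\Delta|>6\cdot2^{-j})\lesssim4^jt_j/n$.

Since $t_j\lessapprox2^{jr}+W$, summing over $j\le L$ gives

$$\mathbb E\Delta^2\lessapprox\rho^2+(K+W)/n,\qquad\mathbb E|\Delta|^3\lessapprox\rho^3+(\rho K+W)/n .$$

Together with (C.3), this proves (C.4).

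From now on we condition on fold 0 and assume (C.4). In Steps 2–4 we fix $(\theta,\omega)$. Each bound there fails with probability at most $Ce^{-t}$, so with probability tending to one they hold for all pairs at once.

**Step 2: a decomposition.** Write $\phi=\phi_\omega$, $e=\ell'(\lambda_*)$ and $w=-\ell''(\hat\lambda)$. Then $\mathbb E[e\mid x]=0$, $0\le w\lesssim1$ and $\mathbb E[w\mid x]\ge c$. By Taylor's theorem,

$$\ell'(\hat\lambda)=e+w\Delta+q\quad\text{with }|q|\lesssim\Delta^2,\qquad\ell(\hat\lambda)=\ell(\lambda_*)-e\Delta-\tfrac12w\Delta^2+O(|\Delta|^3).$$

Let $H=\mathbb E_3[w\phi\phi^\top]+\nu I$ and $\hat\beta=H^{-1}\mathbb E_3[w\Delta\phi]$. This is the weighted ridge regression of $\Delta$ on $\phi$ in fold 3. Its error and minimal value are

$$h=\hat\beta^\top\phi-\Delta,\qquad R=\mathbb E_3[wh^2]+\nu|\hat\beta|^2=\mathbb E_3[w\Delta^2]-\hat\beta^\top H\hat\beta .$$

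For $i=1,2$ we have $\mathbb E_i[\ell'(\hat\lambda)\phi]=H\hat\beta+\xi_i+\zeta_i$, where

$$\xi_i=\mathbb E_i[e\phi],\qquad\zeta_i=(\mathbb E_i-\mathbb E_3)[w\Delta\phi]+\mathbb E_i[q\phi].$$

Substituting into (3.1) gives

$$\begin{aligned}\widehat Q(\theta,\omega)-\bar{\mathbb E}\,l(\theta,Y)={}&-\tfrac12R+\tfrac12(\bar{\mathbb E}-\mathbb E_3)[w\Delta^2]+O(\bar{\mathbb E}|\Delta|^3)\\&+\bar{\mathbb E}[eh]+(\bar{\mathbb E}-\mathbb E_3)[w\Delta h]+\bar{\mathbb E}[qh]\\&+\tfrac12(\xi_1+\zeta_1)^\top H^{-1}(\xi_2+\zeta_2).\end{aligned}\tag{C.5}$$

**Step 3: all terms except $\xi_1^\top H^{-1}\xi_2$.** Since $\Delta$ is bounded, $\mathbb E\Delta^4+\mathbb E\Delta^6\lesssim\mathbb E|\Delta|^3$. Bernstein's inequality, (C.3) and (C.4) give

$$\mathbb E_i|\Delta|^3+|(\mathbb E_i-\mathbb E)[w\Delta^2]|\lessapprox\rho^2,\qquad i=1,2,3.$$

So the first line of (C.5) differs from $-R/2$ by $\lessapprox\rho^2$.

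For the second line, append $\Delta$ to the features. Put $\tilde\phi=(\phi,\Delta)$, $\tilde\Sigma=\mathbb E\tilde\phi\tilde\phi^\top+\nu I$ and $\tilde z=\tilde\Sigma^{-1/2}\tilde\phi$. Apply Lemma B.2 to the summands $w\tilde\phi\tilde\phi^\top+\nu I$ and $\tilde\phi\tilde\phi^\top+\nu I$, normalized by their means. Here $b\lesssim1/(n\nu)$ and $n\nu/t\to\infty$. In the semidefinite order we obtain

$$\mathbb E_3[w\tilde\phi\tilde\phi^\top]+\nu I\asymp\tilde\Sigma,\qquad\mathbb E_i[\tilde\phi\tilde\phi^\top]+\nu I\asymp\tilde\Sigma\quad(i=1,2,3).\tag{C.6}$$

The function $h$ has coefficients $(\hat\beta,-1)$ on $\tilde\phi$. Hence $h=v^\top\tilde z$ for a vector $v$ with $|v|^2\lesssim R+\nu$, and $v$ is independent of folds 1 and 2. Lemma B.4(a) with $B=v^\top$ gives

$$|\bar{\mathbb E}[eh]|\lesssim|v|\sqrt{t/n}.$$

Lemma B.4(a) with $B=I$, and Cauchy–Schwarz with (C.6), give respectively

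$$|(\mathbb E_i-\mathbb E)[w\Delta\tilde z]|^2\lesssim\frac{\mathbb E\Delta^2}{n\nu}+\frac tn\lessapprox\rho^2,\qquad|\mathbb E_i[q\tilde z]|^2\lesssim\mathbb E_iq^2\lessapprox\rho^2.\tag{C.7}$$

The second line of (C.5) is therefore $\lessapprox\rho\sqrt{R+\nu}$ in absolute value.

For the third line, put $\Sigma=\mathbb E\phi\phi^\top+\nu I$ and $z=\Sigma^{-1/2}\phi$. By (C.6), $H\asymp\Sigma$. Since $\Sigma$ is a principal block of $\tilde\Sigma$, (C.7) implies $|\Sigma^{-1/2}\zeta_i|\lessapprox\rho$. Hence $|\zeta_1^\top H^{-1}\zeta_2|\lessapprox\rho^2$.

The vector $\xi_1$ is centered and independent of $(H,\zeta_2)$. Lemma B.4(a) then gives $|\xi_1^\top H^{-1}\zeta_2|\lessapprox\rho\sqrt{t/n}\lessapprox\rho^2$. The same holds with the indices exchanged.

**Step 4: removing the pilot from the last term.** Let $w_*=-\ell''(\lambda_*)$ and $H_*=\mathbb E_3[w_*\phi\phi^\top]+\nu I$. Lemma B.2 again gives $H_*\asymp\Sigma$.

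Put $B=\Sigma^{1/2}(H^{-1}-H_*^{-1})\Sigma^{1/2}$, so that $\|B\|_{\rm op}\lesssim1$. Use the identity $H^{-1}-H_*^{-1}=H^{-1}(H_*-H)H_*^{-1}$, and apply Cauchy–Schwarz to each column. This gives

$$\|B\|_F^2\lesssim\|\mathbb E_3[(w_*-w)zz^\top]\|_F^2\le\|\mathbb E_3zz^\top\|_{\rm op}\,\mathbb E_3[(w_*-w)^2|z|^2]\lesssim\mathbb E_3\Delta^2/\nu .$$

Bernstein's inequality gives $\mathbb E_3\Delta^2\lesssim\mathbb E\Delta^2+t/n$. Conditionally on fold 3, Lemma B.4(b) now yields

$$|\xi_1^\top(H^{-1}-H_*^{-1})\xi_2|\lesssim\frac{\mathbb E_3\Delta^2}{n\nu}+\frac tn\lessapprox\rho^2 .$$

**Step 5: chaining.** It remains to bound $Z_\omega(\theta)=\xi_1^\top H_*^{-1}\xi_2$.

By S1 and S2, $|\lambda_*^\theta-\lambda_*^{\theta'}|\lesssim\|\theta-\theta'\|$ almost surely. So $e$ and $w_*$ are Lipschitz in $\theta$. The matrix $\Sigma$ does not depend on $\theta$. On the fold-3 events above, $\Sigma^{1/2}H_*^{-1}\Sigma^{1/2}$ is therefore bounded and Lipschitz on $\Theta_n$ in operator norm. Its dimension is $\lesssim K$.

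Condition on fold 3, change the three factors of $Z_\omega$ one at a time, and apply Lemma B.4(b). For $1\le\tau\le t$, with probability at least $1-Ce^{-\tau}$,

$$|Z_\omega(\theta)|\lesssim\frac{\sqrt{K\tau}+\tau}n,\qquad|Z_\omega(\theta)-Z_\omega(\theta')|\lesssim\|\theta-\theta'\|\,\frac{\sqrt{K\tau}+\tau}n .$$

Let $\mathcal T_j$ be a minimal $2^{-j}$-net of $\Theta_n$ for $j\le L$, and let $\mathcal T_{L+1}=\Theta_n$. Link each point of $\mathcal T_j$ to a nearest point of $\mathcal T_{j-1}$. Put $\tau_j=2\log(n|\Omega||\mathcal T_j|)$, so that $\tau_j\le t$ and $\tau_j\lessapprox M+2^{j\bar r}$. Use the first bound on $\mathcal T_0$ and the second on the links. With probability tending to one,

$$\max_{\theta,\omega}|Z_\omega(\theta)|\lesssim\sum_{j\le L+1}2^{-j}\,\frac{\sqrt{K\tau_j}+\tau_j}n\lessapprox\frac{\sqrt{KM}+\rho\sqrt{KW}+t}n\lessapprox\rho^2,$$

where the last step uses (C.3).

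**Step 6: conclusion.** We have shown that, uniformly in $(\theta,\omega)$,

$$\big|\widehat Q(\theta,\omega)-\bar{\mathbb E}\,l(\theta,Y)+\tfrac12R\big|\lessapprox\rho\sqrt R+\rho^2 .$$

Maximizing over $R\ge0$ shows that $\widehat Q(\theta,\omega)-\bar{\mathbb E}\,l(\theta,Y)\lessapprox\rho^2$ for every $\omega$.

For the reverse inequality, take the $\omega$ and $\beta$ that Lemma B.5 assigns to $\lambda_*^\theta-\hat\lambda^\theta$. Since $R$ is the minimal value of the ridge objective, $R\lesssim\rho^2+\nu|\beta|^2\lessapprox\rho^2$ for this $\omega$. This proves (3.2).

By S3 and Bernstein's inequality, with probability tending to one, all $\theta\in\Theta_n$ satisfy

$$|(\bar{\mathbb E}-\mathbb E)[l(\theta,Y)-l(\theta_*,Y)]|\le\tfrac12\mathcal E(\theta)+Ct/n .$$

Also by S3, $\Theta_n$ contains a point with $\mathcal E\lesssim\rho^2$. Comparing $\hat\theta_n$ with that point through (3.2) gives $\mathcal E(\hat\theta_n)\lessapprox\rho^2$.

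Finally, if $r\le2$, then $r-1\le r/2$, $\ r-2+\bar r\le\bar r$ and $r-2+r'\le(r+r')/2$. So the third term in $r_*$ can be dropped. If $\max\{\bar r,r'\}<\min\{r,2\}$, all three terms are less than $r$. ∎

### C.3 Theorem 3

Suppose first that $\bar r\ge(r+r')/2$. Take $\ell=(y-\theta(x))^2-a^2/2$ and $\Lambda_*=\{0\}$, with $x$ uniform on $[0,1]$ and $y$ binary. Let $\Theta$ be a Hölder ball of smoothness $1/\bar r$ containing $\mathbb E[y\mid x]$. Then S1–S4 hold and $\mathcal E(\theta)=\|\theta-\theta_*\|_{L^2}^2$. The claim is the classical lower bound $n^{-2/(2+\bar r)}$ for this squared error (Stone, 1982).

Otherwise, let $x=(x_1,x_2)$ be uniform on $[0,1]^2$. Let $y_1,y_2\in\{-1,1\}$ be conditionally independent given $x$. Take $\Theta=\{1,2\}$, $A=1$ and $\ell(\theta,a,Y)=ay_\theta-a^2/2$. Then

$$\lambda_*^\theta=\mathbb E[y_\theta\mid x],\qquad Q(\theta)=\tfrac12\mathbb E\lambda_*^\theta(x)^2 .$$

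For $\rho\in\{\frac12,\frac14,\dots\}$, put $K=\lceil\rho^{-r}\rceil$ and $N=\lceil\exp(\rho^{-r'})\rceil$. Let $\Lambda_\rho$ consist of the functions $\rho\,\tau(x_1)\chi_j(x_2)$ with $j\le N$. Here $\tau$ equals a sign $\tau_k$ on the $k$th of $K$ equal intervals, and $\chi_j$ is the $j$th Rademacher function.

Let $\Lambda_*=\{0\}\cup\bigcup_\rho\Lambda_\rho$. This class has exponents $(r,r')$. At accuracy $\varepsilon$, use one $K$-dimensional space for each pair $(\rho,j)$ with $\rho>\varepsilon$, and approximate the remaining functions by $0$.

Let $\mathcal P$ consist of the distributions under which one best response is $0$ and the other lies in $\Lambda_*$. Conditions S1–S4 hold with common constants.

Take the largest dyadic $\rho$ with $n^2\rho^{4+r+r'}\le1/2$. Let $P_0$ be the law of the sample when both best responses vanish. For $\theta=1,2$, let $P_\theta$ be its law when $\lambda_*^\theta=0$ and the other best response is drawn uniformly from $\Lambda_\rho$.

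Two independent draws $\lambda,\tilde\lambda$ are orthogonal unless they share the index $j$. In that case their inner product is $\rho^2K^{-1}\sum_k\tau_k\tilde\tau_k$. Hence

$$\chi^2(P_\theta,P_0)=\mathbb E(1+\langle\lambda,\tilde\lambda\rangle)^n-1\le\frac{e^{n^2\rho^4/(2K)}-1}N\le\frac{e^{\rho^{-r'}/4}-1}{e^{\rho^{-r'}}}\le\frac14 .$$

The last step uses the convexity of the exponential. So $P_1$ and $P_2$ are within $1/2$ in total variation, and every estimator picks the wrong $\theta$ with probability at least $1/4$ under one of them. The wrong choice has $\mathcal E=\rho^2/2\asymp n^{-4/(4+r+r')}$. ∎

### C.4 Proposition 1

(a) Use the single space of piecewise polynomials of degree at most $p$ on the grid cubes of side $c\varepsilon^{1/p}$ that meet $\mathcal X$. It has dimension $\lesssim\varepsilon^{-d^*/p}$, and Taylor's theorem gives accuracy $\varepsilon$.

(b) There are finitely many arrangements of the nodes, so fix one. All node values lie in a fixed interval. Round the linear forms to a grid of mesh $\varepsilon$. This changes the output by $O(\varepsilon)$ and leaves $\varepsilon^{-O(1)}$ choices, so fix them too. Put

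$$\alpha=\varepsilon^{p/(2p-1)},\qquad\text{so that}\qquad\alpha^{2-1/p}=\varepsilon,\quad\alpha^{\min\{p,2\}}\le\varepsilon .$$

Choose $g_j^0$ nearest to $g_j$ in a sup-norm $\alpha$-net of the Hölder ball on the relevant cube, with net points taken from the ball. The logarithm of the number of choices is $\lesssim\alpha^{-d^*/p}=\varepsilon^{-d^*/(2p-1)}$. The interpolation inequality for Hölder norms gives $\|\nabla(g_j-g_j^0)\|_\infty\lesssim\alpha^{1-1/p}$.

Let $z_j^0$ be the nodes computed with the $g_j^0$. By induction, $\|z_j-z_j^0\|_\infty\lesssim\alpha$. Expand $g_j$ at $z^0_{\mathrm{pa}(j)}$ and then replace $\nabla g_j$ by $\nabla g_j^0$. The two steps cost $O(\alpha^{\min\{p,2\}})$ and $O(\alpha^{2-1/p})$, so

$$z_j-z_j^0=(g_j-g_j^0)(z^0_{\mathrm{pa}(j)})+\sum_{i\in\mathrm{pa}(j)}\partial_ig_j^0(z^0_{\mathrm{pa}(j)})\,(z_i-z_i^0)+O(\varepsilon).$$

Let $\mathcal U$ be a space of piecewise polynomials of dimension $\lesssim\varepsilon^{-d^*/p}$ that approximates every $g_j-g_j^0$ within $\varepsilon$. Define linear spaces $T_j$ recursively. For a linear form, $T_j=\{0\}$. For a sum, $T_j$ is the sum of the corresponding spaces. Otherwise,

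$$T_j=\{f(z^0_{\mathrm{pa}(j)}):f\in\mathcal U\}+\sum_{i\in\mathrm{pa}(j)}\partial_ig_j^0(z^0_{\mathrm{pa}(j)})\,T_i .$$

By induction, $z_j-z_j^0$ is within $O(\varepsilon)$ of $T_j$, and $\dim T_j\lesssim\varepsilon^{-d^*/p}$. These spaces depend only on the arrangement, the rounded forms and the $g_j^0$. For the last node $j$, take the span of $T_j$ and $z_j^0$, and rescale $\varepsilon$ by a constant. ∎

### C.5 Proposition 2

By S1 and S2, $D(\theta,\lambda)\asymp\mathbb E(\lambda-\lambda_*^\theta)^2$, and the same holds within each cube. Together with S3, this gives C1 with $\gamma=1$ and $\epsilon_n+\bar\epsilon_n\lesssim\rho^2$.

With $W=\rho^{-\bar r}$, we may take $\bar\delta_n\lessapprox W/n$ and $\delta_n\lessapprox K/n$ in Theorem 1. The choice of $\rho$ in (i) ensures $\sqrt{KW}/n+(K/n)^J\lesssim\rho^2$, and the choice in (ii) ensures the same with $J=2$. It remains to bound $B_n$.

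(i) For $J=1$, the first term of the minimum in Theorem 1 suffices. Let $J\ge2$, and fix $\theta$ and a block $I$ of size $N$. On the cube $C_k$, let $\psi_k$ be the rescaled copy of a fixed orthonormal basis of $q$ polynomials. The admissible coefficients form a compact convex set $\mathcal B$ that is the same for all cubes. Put

$$\widehat F_k(\beta)=K\,\mathbb E_I[1_{C_k}\ell(\theta,\beta^\top\psi_k,Y)],\qquad F_k=\mathbb E\widehat F_k .$$

Then $V_I(\theta)=K^{-1}\sum_k\max_{\mathcal B}\widehat F_k$.

The functions $F_k$ have bounded derivatives and are uniformly strongly concave. Their maximizers $\beta_k$ are within $O(\rho)$ of the coefficients of a Taylor polynomial of $\lambda_*^\theta$. For large $n$ they therefore stay at a fixed distance from the boundary of $\mathcal B$. Apply Lemma B.6 at $\beta_k$, with order $2J$ and $\xi=\widehat F_k-F_k$.

Each derivative of $\xi$ at a point is an average of $N$ centered iid variables with $j$th absolute moments $O(K^{j-1})$. A joint cumulant of order $j\ge2$ of such derivatives thus equals $(K/N)^{j-1}$ times a bounded number that does not depend on $N$. Expressing moments through cumulants has two consequences.

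- $\mathbb E\,\Pi(\xi)$ is a polynomial in $K/N$ with bounded coefficients and no constant term.
- Each derivative of $\xi$ has $2J$th moment $O((K/N)^J)$. By Sobolev embedding on $\mathcal B$, $\mathbb E\|\xi\|_{C^{2J}}^{2J}\lesssim(K/N)^J$.

Averaging over the cubes gives

$$\mathbb EV_I(\theta)=Q(\theta)+\sum_{i=1}^{J-1}a_i(\theta)(K/N)^i+O\big(\rho^2+(K/N)^J\big),\tag{C.8}$$

uniformly in $\theta$, with $a_i(\theta)$ independent of $N$. Set $N=n/j$ and use $\sum_jc_jj^i=0$. We obtain $\sup_\theta|b(\theta)|\lesssim\rho^2$, and hence $B_n\lesssim\rho^2$.

(ii) Use (C.8) with $J=2$ and $N=n$. By Lemma B.6, the term of order $1/n$ equals $(2n)^{-1}\sum_k\operatorname{tr}(H_k^{-1}\Sigma_k)$, where

$$H_k=-K\,\mathbb E[1_{C_k}\ell''\psi_k\psi_k^\top],\qquad\Sigma_k=K\,\mathbb E[1_{C_k}(\ell')^2\psi_k\psi_k^\top],$$

and the derivatives are evaluated at $\beta_k^\top\psi_k$. For GEL,

$$(\ell')^2+\ell''=m^2\{f_*'(am)^2-f_*''(am)\}=O(|a|).$$

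So $\operatorname{tr}(H_k^{-1}\Sigma_k)=q+O(|\beta_k|)$.

Correct specification gives $\mathcal E(\theta)=D(\theta,0)\asymp\mathbb E\lambda_*^\theta(x)^2$, and therefore $K^{-1}\sum_k|\beta_k|\lesssim\mathcal E(\theta)^{1/2}+\rho$. Since $K/n\lesssim\rho$, the bias of the ordinary criterion satisfies

$$\Big|b(\theta)-\frac{qK}{2n}\Big|\le C\rho\,\mathcal E(\theta)^{1/2}+C\rho^2\le\tfrac12\mathcal E(\theta)+C'\rho^2 .$$

The constant $qK/(2n)$ cancels in the definition of $B_n$, so $B_n\lesssim\rho^2$. ∎
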